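# Smoothness of Sinkhorn Distances from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic regularization turns optimal transport between histograms into a loss that can be differentiated. Luise, Rudi, Pontil and Ciliberto proved that both the regularized and the sharp Sinkhorn distance are $C^\infty$ in the interior of their domain, and computed the gradient of the latter. Their argument combines duality, Sinkhorn's scaling theorem and the implicit function theorem. We give a short, self-contained proof that needs none of these tools. We write down a linear correction of the optimal plan that has exactly the perturbed marginals, and show by one inequality that it is optimal up to a second-order error. Smoothness of every order and the gradient formula both follow from this estimate.

## 1 Introduction

Sinkhorn distances [4] are a standard substitute for the Wasserstein distance in learning and optimization. They come in two versions: the *regularized* one is the optimal value of an entropic transport problem, and the *sharp* one is the transport cost of its optimal plan. Luise, Rudi, Pontil and Ciliberto [12, Thm. 2] showed that both are infinitely differentiable functions of positive marginals. They derived from this a gradient formula for the sharp distance [12, Thm. 3] and statistical guarantees for learning with either loss.

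The usual tool for such results is the implicit function theorem. In [12] it is applied to the dual problem, after one redundant variable has been removed. Klatt, Tameling and Munk [11] and Eisenberger et al. [8] apply it to the primal optimality conditions with multipliers, and Carlier and Laborde [2] use inverse function theorems for general measures. The shortest variant we know restricts the Hessian of the entropy to the constraint space. It appears in [9, Cor. 29] and [10, Prop. H.1] with the constraints held fixed, and is easily adapted to moving marginals. Pauwels and Vaiter [13] study the derivatives of the Sinkhorn iterates, using Hilbert's metric and Perron–Frobenius theory.

Most of the work in the implicit function theorem goes into constructing a solution and showing that it varies continuously. Here the solution is already given as a minimizer, and we observe that its derivative can be guessed and then checked. Our contribution is twofold. First, we obtain in this way the full smoothness theorem of [12], using only elementary calculus, Cramer's rule and the Cauchy–Schwarz inequality. Second, we read the gradient formula off the same computation.

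The statements are known, and so are the individual ingredients. Our guess is the least squares adjustment of Deming and Stephan [6]. Its first-order agreement with matrix scaling is familiar in survey sampling [7], and the resulting Jacobian is the one in [11, Ex. 2.6]. The orthogonality we use underlies Csiszár's Pythagorean identity [3], and bounding an error by a residual is a standard use of strong convexity. Our closing induction is the usual way of upgrading a $C^1$ implicit function to a $C^\infty$ one. What we propose is their combination into a direct proof, which we have not seen elsewhere.

## 2 Background: Entropic Transport between Histograms

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean (Frobenius) product and norm, and $\odot$ for the entrywise product. Inequalities between matrices and expressions such as $e^X$ and $\log(1+X)$ are also entrywise.

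**Marginals and Additive Matrices.** For $Z\in\mathbb R^{n\times m}$ let $\pi(Z)=(Z\mathbf 1_m,\,Z^\top\mathbf 1_n)$ be its row and column sums. For $u\in\mathbb R^n$ and $v\in\mathbb R^m$ let $u\oplus v$ be the matrix with entries $u_i+v_j$. Then

$$\langle u\oplus v,\,Z\rangle=\langle (u,v),\,\pi(Z)\rangle. \tag{1}$$

Thus $(u,v)\mapsto u\oplus v$ is the adjoint of $\pi$, and the space of *additive matrices* satisfies

$$\mathcal U:=\{u\oplus v\}=(\ker\pi)^\perp. \tag{2}$$

**The Two Sinkhorn Distances.** Fix a cost matrix $M\in\mathbb R^{n\times m}$ and $\lambda>0$, and let $\Delta_n$ denote the probability simplex in $\mathbb R^n$. With $0\log 0=0$, set

$$F(T)=\langle T,M\rangle+\frac1\lambda\sum_{i,j}T_{ij}(\log T_{ij}-1).$$

For $x=(a,b)\in\Delta_n\times\Delta_m$, the polytope $\Pi(x)=\{T\ge0:\pi(T)=x\}$ is compact and contains $ab^\top$. The function $F$ is continuous and strictly convex, so it has a unique minimizer $T_\lambda(x)$ on $\Pi(x)$. The regularized and sharp Sinkhorn distances are

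$$\widetilde S_\lambda(x)=F(T_\lambda(x)),\qquad S_\lambda(x)=\langle T_\lambda(x),M\rangle. \tag{3}$$

The (relative) interior $\Omega$ of $\Delta_n\times\Delta_m$ consists of the pairs with $a>0$ and $b>0$. Derivatives on $\Omega$ are taken along tangent directions, namely pairs $\delta=(p,q)$ with $\sum_i p_i=\sum_j q_j=0$.

## 3 Motivation: Linearizing a Matrix Scaling

When the marginals move from $x$ to $x'$, the optimal plan $T$ has its rows and columns rescaled. In other words, it is multiplied entrywise by $e^X$ for some $X\in\mathcal U$. Finding this $X$ is a nonlinear problem. If $e^X$ is replaced by $1+X$, the problem becomes linear:

$$Y=T\odot(1+X),\qquad X\in\mathcal U,\qquad \pi(T\odot X)=x'-x. \tag{4}$$

The matrix $Y$ is in general not optimal, but its marginals are *exactly* $x'$.

**Example 1 (Zero Cost).** If $M=0$, then $T_\lambda(a,b)=ab^\top$. For $x'=(a+p,b+q)$, Eq. (4) is solved by $X_{ij}=p_i/a_i+q_j/b_j$. Hence $Y=ab^\top+pb^\top+aq^\top$, which differs from the new optimal plan by the second-order term $pq^\top$.

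We will see that the error is of second order for every cost matrix.

## 4 Smoothness and Gradients of Sinkhorn Distances

We now state the two results and outline the argument. Complete proofs are in the supplementary material.

**Theorem 1.** *For every $M\in\mathbb R^{n\times m}$ and $\lambda>0$, the plan $T_\lambda$ and the distances $\widetilde S_\lambda$ and $S_\lambda$ are $C^\infty$ on $\Omega$.*

The case $m=n$ gives [12, Thm. 2].

*Sketch of the proof.* Let $T$ and $T'$ be the optimal plans at nearby points $x$ and $x'$, and take $X$ and $Y$ from Eq. (4). The matrix $T'-Y$ has zero marginals. By first-order optimality, $\log T'-\log T-X$ is additive. The two are therefore orthogonal. As the logarithm has slope at least $1$ on $(0,1]$,

$$\|T'-Y\|^2\le\langle T'-Y,\ \log T'-\log Y\rangle=\langle T'-Y,\ X-\log(1+X)\rangle .$$

So $T'=T+T\odot X+O(\|x'-x\|^2)$. The plan is thus differentiable, and its derivative is a rational function of the plan itself. Induction gives derivatives of all orders. ∎

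**The Gradient as a Least Squares Fit.** The same expansion identifies the gradient of the sharp distance with the best additive approximation of the cost. Let $\mathsf P$ subtract from a vector the mean of its entries; this is the projection onto the tangent space of the simplex. A bar removes the last column of a matrix or the last entry of a vector.

**Theorem 2.** *Let $(a,b)\in\Omega$, $T=T_\lambda(a,b)$ and $L=T\odot M$. Let $(u,v)$ minimize $\sum_{i,j}T_{ij}(M_{ij}-u_i-v_j)^2$, normalized by $v_m=0$. Then*

$$\nabla_aS_\lambda(a,b)=\mathsf Pu,\qquad \nabla_bS_\lambda(a,b)=\mathsf Pv,$$

*and*

$$\begin{pmatrix}u\\ \bar v\end{pmatrix}=H^{-1}\begin{pmatrix}L\mathbf 1_m\\ \bar L^\top\mathbf 1_n\end{pmatrix},\qquad H=\begin{pmatrix}\operatorname{diag}(a)&\bar T\\ \bar T^\top&\operatorname{diag}(\bar b)\end{pmatrix}. \tag{5}$$

This is the formula of [12, Thm. 3], as we check in Sec. B.1. The same linear system appears in [8, Alg. 1].

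**Remark 1 (What Is Saved).** A proof by the implicit function theorem, primal or dual, begins with an optimality condition and the invertibility of a linear map. These are our Steps 1 and 2 in Sec. A. It then invokes the theorem, identifies the resulting local branch with the optimizer, and differentiates the implicit equation to obtain the gradient. We replace these three operations by the inequality above and a one-line induction. The implicit function theorem is not reproved along the way: there is no fixed point iteration, no nonlinear equation to solve and no separate continuity argument. The reason is that $Y$ is exactly feasible, so the unknown plan $T'$ drops out of the second factor in the inequality.

## 5 Discussion

The smoothness of Sinkhorn distances comes down to the expansion $\log(1+t)=t+O(t^2)$ and the orthogonality between additive matrices and matrices with zero marginals. The argument also gives an explicit bound, Eq. (8) below, on the error made by updating a plan linearly when its marginals change. The consistency theorem and learning rates of [12] use the smoothness theorem only through its statement, so the present proof can be substituted there without other changes.

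## References

[1] M. W. Birch. Maximum likelihood in three-way contingency tables. *J. Roy. Statist. Soc. B*, 25, 1963.

[2] G. Carlier and M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.*, 52, 2020.

[3] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3, 1975.

[4] M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NIPS*, 2013.

[5] M. Cuturi and A. Doucet. Fast computation of Wasserstein barycenters. *ICML*, 2014.

[6] W. E. Deming and F. F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.*, 11, 1940.

[7] J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.*, 87, 1992.

[8] M. Eisenberger, A. Toker, L. Leal-Taixé, F. Bernard and D. Cremers. A unified framework for implicit Sinkhorn differentiation. *CVPR*, 2022. arXiv:2205.06688.

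[9] G. Geenens, I. Kojadinovic and T. Martini. On the differentiability of $\phi$-projections in the discrete finite case. arXiv:2407.05997, 2024.

[10] P. He, O. Khangaonkar, H. Pirsiavash, Y. Bai and S. Kolouri. Sinkhorn-drifting generative models. arXiv:2603.12366, 2026.

[11] M. Klatt, C. Tameling and A. Munk. Empirical regularized optimal transport: Statistical theory and applications. *SIAM J. Math. Data Sci.*, 2, 2020. arXiv:1810.09880.

[12] G. Luise, A. Rudi, M. Pontil and C. Ciliberto. Differential properties of Sinkhorn approximation for learning with Wasserstein distance. *NeurIPS*, 2018. arXiv:1805.11897.

[13] E. Pauwels and S. Vaiter. The derivatives of Sinkhorn–Knopp converge. *SIAM J. Optim.*, 33, 2023. arXiv:2207.12717.

# Supplementary Material

## A Proof of Smoothness

**Theorem 1.** *For every $M\in\mathbb R^{n\times m}$ and $\lambda>0$, the plan $T_\lambda$ and the distances $\widetilde S_\lambda$ and $S_\lambda$ are $C^\infty$ on $\Omega$.*

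*Proof.* There are four steps. The first is the classical log-linear form of the optimizer (cf. [1, 3, 4]), which we prove for completeness.

*Step 1. For $x=(a,b)\in\Omega$, the plan $T=T_\lambda(x)$ satisfies*

$$T>0\qquad\text{and}\qquad\lambda M+\log T\in\mathcal U. \tag{6}$$

For $0<t<1$, the matrix $T^t=(1-t)T+t\,ab^\top$ is positive and lies in $\Pi(x)$, and

$$\lambda\,\frac{d}{dt}F(T^t)=\sum_{i,j}(a_ib_j-T_{ij})(\lambda M_{ij}+\log T^t_{ij}).$$

As $t\downarrow0$, the terms with $T_{ij}>0$ stay bounded and those with $T_{ij}=0$ tend to $-\infty$. A zero entry would thus give $F(T^t)<F(T)$ for small $t$, so $T>0$. Consequently, for any $Z\in\ker\pi$ we have $T+tZ\in\Pi(x)$ when $|t|$ is small. Differentiating $F(T+tZ)$ at its minimum $t=0$ gives $\langle\lambda M+\log T,Z\rangle=0$. Now apply Eq. (2).

*Step 2. For every matrix $W>0$, the linear map*

$$G_W:\mathcal U\to\operatorname{range}\pi,\qquad G_WX=\pi(W\odot X),$$

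*is invertible, and $W\mapsto G_W^{-1}$ is $C^\infty$.*

If $G_WX=0$, then Eq. (2) gives $0=\langle X,W\odot X\rangle=\sum_{i,j}W_{ij}X_{ij}^2$, so $X=0$. By Eq. (2) the two spaces also have the same dimension, so $G_W$ is invertible. Since $G_W$ is linear in $W$, Cramer's rule shows that $G_W^{-1}$ is rational in $W$, with a denominator that does not vanish for $W>0$.

*Step 3. $T_\lambda$ is differentiable at every $x\in\Omega$, with*

$$\mathrm dT_\lambda(x)[\delta]=T\odot G_T^{-1}\delta,\qquad T=T_\lambda(x). \tag{7}$$

Fix $x$, let $x'\in\Omega$, and put $T'=T_\lambda(x')$ and $\delta=x'-x=\pi(T'-T)$. Define

$$X=G_T^{-1}\delta,\qquad Y=T\odot(1+X).$$

Then $\pi(Y)=x'$ and $\|X\|=O(\|\delta\|)$, so $Y>0$ for small $\delta$. Both $T'$ and $Y$ are then positive with total mass $1$, so their entries lie in $(0,1]$. On this interval $(s-t)^2\le(s-t)(\log s-\log t)$, and therefore

$$\begin{aligned}\|T'-Y\|^2&\le\langle T'-Y,\ \log T'-\log Y\rangle\\&=\langle T'-Y,\ \log T'-\log T-X\rangle+\langle T'-Y,\ X-\log(1+X)\rangle.\end{aligned}$$

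The first term on the last line is zero, because $T'-Y\in\ker\pi$ while $\log T'-\log T-X\in\mathcal U$ by Eq. (6). The Cauchy–Schwarz inequality now yields

$$\|T'-T-T\odot X\|\le\|X-\log(1+X)\|=O(\|\delta\|^2), \tag{8}$$

which proves Eq. (7).

*Step 4. $T_\lambda$, $\widetilde S_\lambda$ and $S_\lambda$ are $C^\infty$.*

Being differentiable, $T_\lambda$ is $C^0$. If it is $C^k$, then so is its derivative by Eq. (7) and Step 2, and hence it is $C^{k+1}$. Thus $T_\lambda$ is $C^\infty$. It takes values in the positive matrices, where $F$ and $\langle\cdot,M\rangle$ are $C^\infty$, so both functions in Eq. (3) are $C^\infty$. ∎

## B Proof of the Gradient Formula

**Theorem 2.** *Let $(a,b)\in\Omega$, $T=T_\lambda(a,b)$ and $L=T\odot M$. Let $(u,v)$ minimize $\sum_{i,j}T_{ij}(M_{ij}-u_i-v_j)^2$, normalized by $v_m=0$. Then $\nabla_aS_\lambda(a,b)=\mathsf Pu$, $\nabla_bS_\lambda(a,b)=\mathsf Pv$, and $(u,\bar v)$ is given by Eq. (5).*

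*Proof.* Each element of $\mathcal U$ can be written in exactly one way as $u\oplus v$ with $v_m=0$. In the coordinates $w=(u,\bar v)$ we have $\sum_{i,j}T_{ij}(u_i+v_j)^2=w^\top Hw$, so $H$ is positive definite. Up to a constant, the least squares objective is

$$w^\top Hw-2\,w^\top\begin{pmatrix}L\mathbf 1_m\\ \bar L^\top\mathbf 1_n\end{pmatrix},$$

and its unique minimizer is given by Eq. (5).

At this minimizer, $\langle M-u\oplus v,\ T\odot X\rangle=0$ for all $X\in\mathcal U$. Given a tangent direction $\delta$, take $X=G_T^{-1}\delta$. By Eqs. (7) and (1),

$$\mathrm dS_\lambda(a,b)[\delta]=\langle M,\,T\odot X\rangle=\langle u\oplus v,\,T\odot X\rangle=\langle(u,v),\delta\rangle.$$

Projecting $(u,v)$ onto the tangent space gives the two gradients. ∎

### B.1 Rewriting the gradient in dual notation

In [12, Thm. 3] the gradient is expressed through the function

$$\mathcal L(\alpha,\beta)=\alpha^\top a+\beta^\top b-\frac1\lambda\sum_{i,j}e^{-\lambda(M_{ij}-\alpha_i-\beta_j)},$$

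regarded as a function of $(\alpha,\bar\beta)$ with $\beta_m=0$. In these variables it is strictly concave. By Eq. (6) we can write $M+\lambda^{-1}\log T=\alpha_*\oplus\beta_*$ with $(\beta_*)_m=0$. At $(\alpha_*,\beta_*)$ the exponentials equal $T_{ij}$, so the gradient of $\mathcal L$ vanishes and its Hessian is $-\lambda H$. This point is therefore the maximizer of $\mathcal L$, and the matrices $A$ and $B$ of [12] are

$$[A\ \ B]=-\lambda\,[\mathrm I\ \ \mathbf 0]\,\big[\nabla^2\mathcal L(\alpha_*,\beta_*)\big]^{-1}=[\mathrm I\ \ \mathbf 0]\,H^{-1}.$$

Theorem 2 then reads

$$\nabla_aS_\lambda(a,b)=\mathsf P\big(A\,L\mathbf 1_m+B\,\bar L^\top\mathbf 1_n\big),$$

which is the formula stated there.

Finally, $\nabla F(T)=\alpha_*\oplus\beta_*$, so Eqs. (7) and (1) give $\mathrm d\widetilde S_\lambda(a,b)[\delta]=\langle(\alpha_*,\beta_*),\delta\rangle$. This recovers the gradient $\nabla_a\widetilde S_\lambda(a,b)=\mathsf P\alpha_*$ of the regularized distance, due to Cuturi and Doucet [5].
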